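\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=black]{hyperref}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}

\title{Mining with Private Costs: No Decentralization Without Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Bitcoin's reward rule, small cost differences concentrate mining power. We determine, up to constant factors, how much better any other permissionless protocol can do when costs are private.

In our model the number of miners is Poisson with mean $n$. Miners are risk neutral, have private constant unit costs, and can create identities for free. Let $M$ be the number of cheapest miners who together hold half of the expected mining power. For costs uniform on $[1,1+\eps]$, with $\eps\in(0,1]$ fixed and $n$ large, the following bounds hold in \emph{every} equilibrium.
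\begin{itemize}
\item If miners invest up front, then $M=O((\sigma n/\eps)^{2/3})$, where $\sigma$ is the volatility of their profit per unit of revenue. This is tight for every $\sigma\le 1$. If, in addition, entry never lowers the total prize, then $M=O(\sqrt{n/\eps})$, which Bitcoin's rule with a minimum difficulty attains.
\item If rewards are nonnegative, total at most $1$, and attract a constant amount of mining power, then $M=O((n/\eps)^{2/3})$. This holds even if the protocol assigns up to one unit of work interactively, and a proportional rule with a declining prize attains it.
\item If such an interactive protocol never leaves a miner with a loss, then $M=O(1)$, with a constant independent of $n$ and $\eps$.
\end{itemize}
\end{abstract}

\section{Introduction}

A cryptocurrency is only as decentralized as the set of people who mine it. Arnosti and Weinberg \cite{AW} explained why this set is small for Bitcoin: when a fixed prize is shared in proportion to investment, modest cost advantages turn into large market shares. They called for better designs, and observed that the obvious one fails. A protocol cannot pay small miners a higher rate, because a large miner can pose as many small ones.

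There is a less obvious design. If the prize falls as total mining power rises, then large miners hold back and leave room for others. When everyone's costs are commonly known, a steep enough decline lets any number of miners participate \cite{KR}. But a steep rule asks miners to forecast total investment accurately. In an anonymous market, they know neither their rivals' costs nor how many rivals they have.

This paper studies the design problem with those two kinds of uncertainty, modeled by independent private costs and a Poisson number of miners. We allow arbitrary bounded reward rules, and find that decentralization is limited by the amount of \emph{risk} that miners bear. In particular, suppose that costs are uniform on $[1,1+\eps]$ and that $n$ miners are expected.
\begin{itemize}
\item Corollary~\ref{cor:upfront} shows that if miners invest up front, then sustaining $M$ of them requires profit volatility of order at least $\eps M^{3/2}/n$ per unit of revenue. Example~\ref{ex:exp} and Theorem~\ref{thm:decline} give matching protocols for volatilities up to a constant.
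\item Theorem~\ref{thm:noloss} shows that a protocol with a unit budget that buys a constant amount of work, and never makes a miner lose money, gives half of that work to a \emph{bounded} number of miners as $n\to\infty$. The bound does not depend on $\eps$.
\end{itemize}

\subsection{What is a Permissionless Protocol?}

A permissionless protocol sees identities but not their owners. This is the only feature of mining that our upper bounds use. Each identity sends a message, and the protocol maps the collection of messages to rewards. The resource may be hash power, stake or storage. The designer may know the distribution of miners and may choose the equilibrium.

We distinguish two kinds of protocol. In an \emph{up-front} protocol, as in \cite{AW}, a miner chooses how much power to buy before learning anything about the others. In an \emph{adaptive} protocol, the work done by an identity may depend on what others send. A message can be a whole program for taking part in an interaction, so adaptive protocols include auctions and multi-round procedures.

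A protocol is \emph{monotone} if adding an identity never lowers the total reward. Paying a fixed prize whenever anyone mines is monotone, however the prize is divided. A protocol is \emph{capped} if rewards are nonnegative and total at most $1$.

\subsection{Overview of Results}

The table gives the largest $M$ attainable in equilibrium. It assumes that costs are uniform on $[1,1+\eps]$, that $n^{-1/2}\le\eps\le1$, and that $n$ is large. In the two capped rows we require expected mining power of at least $1/5$.

\begin{center}
\begin{tabular}{lll}
\hline
Protocols & Largest $M$ & Attained by\\
\hline
Capped, adaptive, no losses & $\Theta(1)$ & second-price auction\\
Up-front, monotone & $\Theta((n/\eps)^{1/2})$ & Bitcoin with a minimum difficulty\\
Up-front, volatility at most $\sigma\le1$ & $\Theta((\sigma n/\eps)^{2/3})$ & Example~\ref{ex:exp}\\
Capped, up-front or adaptive & $\Theta((n/\eps)^{2/3})$ & declining prize\\
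\hline
\end{tabular}
\end{center}

The upper bounds hold in every equilibrium, and so do the lower bounds in the last three rows. For comparison, a protocol that could verify identities could divide the prize and half a unit of work equally. This gives $M=n/2$ with no losses.

To see where the exponent comes from, suppose that the cheapest $m$ miners are active and of similar size. The cheapest of them earns a margin of about $\eps m/n$. A second identity would double this miner's profit, unless one extra identity lowers the reward rate by a comparable amount. But the number of real active miners fluctuates by $\sqrt m$, and the protocol cannot tell real arrivals from false ones. The reward rate must therefore fluctuate by about $\eps m^{3/2}/n$.

Section~\ref{sec:upfront} turns this intuition into an inequality that holds for all protocols (Lemma~\ref{lem:main}), and derives the bounds for up-front investment. Section~\ref{sec:decline} shows that they are attained within a unit budget. Section~\ref{sec:adaptive} treats adaptive protocols. There, the bound without losses comes from a second deviation, in which the cheapest miner impersonates a thin sample of the entire market.

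\section{Related Work}

Two bodies of work are relevant. One studies reward rules for cryptocurrencies, mostly under complete information. The other studies participation and false identities in markets.

\subsection{Cryptocurrencies}

Our starting point is \cite{AW}; see \cite{BGR} for a related analysis of staking. The proportional rule is characterized axiomatically in \cite{CPR,LS}. Kwon et al.\ \cite{Kwon} study obstacles to decentralization when identities are free and rewards are reinvested. Li, Wang and Cartlidge \cite{LWC} show that the proportional rule minimizes concentration among the Sybil-proof members of a two-parameter family of contests.

The declining prize of Section~\ref{sec:decline} is, above its threshold, the rule of Kiffer and Rajaraman \cite{KR}, who analyze it with known costs. What is new here is its analysis with private costs, and the proof that no protocol does better by more than a constant factor.

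Garimidi, Neuder and Roughgarden \cite{GNR} give a procurement mechanism that is Sybil-proof but can cause losses, and another that avoids losses but is not Sybil-proof. They leave a unified model and an optimal mechanism for future work. Theorem~\ref{thm:noloss} shows that in our model no mechanism combines both properties with a widely spread allocation.

\subsection{Market Participation}

Entry into proportional contests \cite{Tullock} is studied in \cite{HR,Gradstein}. Poisson games are due to Myerson \cite{Mye98}, and the study of false-name bidding goes back to Yokoo et al.\ \cite{YSM}. Mazorra and Della Penna \cite{MD} show how shrinking a prize can deter false identities.

The closest impossibility result is that of Pan et al.\ \cite{Pan}. They show that the second-price auction is the only symmetric, non-wasteful, Sybil-proof mechanism that is truthful in dominant strategies. They also show that this fails under Bayesian Sybil-proofness, using a lottery among a few top bidders. Our results determine how far the allocation can be spread under Bayesian incentives, when the population is Poisson.

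Two of our ingredients are classical. Lemma~\ref{lem:ic} is the standard single-parameter incentive argument \cite{Mye81}. The principle that one of $m$ noisy agents has influence of order $1/\sqrt m$ appears in \cite{MP,FLP,AS}. We use it to limit the punishment that a false identity can trigger.

\section{Up-Front Investment and Arbitrary Rewards}\label{sec:upfront}

Miners are the points of a unit-rate Poisson process on $[0,n]$, where $n\ge1$. A miner at point $t$ has \emph{rank} $t$ and unit cost $c(t)>0$, where $c$ is strictly increasing. Thus $t$ is the expected number of cheaper miners. Each miner knows only its own rank.

An action is a finite, possibly empty, multiset of messages from a standard Borel space. The protocol sees the union $Z$ of these multisets. It assigns to each message $z\in Z$ a reward and a nonnegative amount of work (mining power). Both are measurable functions of $(z,Z)$, averaged over the protocol's own randomness. The sum of the absolute rewards is bounded by a constant, which may depend on the protocol. We consider two cases:
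\begin{itemize}
\item In an up-front protocol, the work of $z$ depends only on $z$.
\item In an adaptive protocol, it may depend on $Z$, and total work is at most $1$.
\end{itemize}
A miner's profit is the total reward of its messages, minus $c(t)$ times their total work. An \emph{equilibrium} measurably assigns to every rank a mixed action that maximizes expected profit against a Poisson population using the same assignment.

Fix an equilibrium. Let $R(t)$, $Q(t)$ and $\pi(t)=R(t)-c(t)Q(t)$ be the random reward, work and profit of a miner of rank $t$ who is added to the population. Let $r(t)$, $q(t)$ and $U(t)$ be their means. A miner can abstain, so $U(t)\ge0$. The expected payout and expected mining power are
\[
\rho=\int_0^n r(t)\,dt,\qquad \omega=\int_0^n q(t)\,dt,
\]
and $\rho\ge c(0)\omega$. We assume that $\omega>0$. The \emph{market share} density is $x(t)=r(t)/\rho$, and our measure of decentralization is
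\[
M=\min\Big\{m:\int_0^m q(t)\,dt\ge\omega/2\Big\}.
\]
Let $v(t)$ be the standard deviation of $\pi(t)$ given the miner's own action, averaged over that action. The \emph{volatility} is
\[
\sigma=\frac1\rho\int_0^n v(t)\,dt.
\]
It measures uncertainty about the other miners only. Luck in the protocol's own lotteries has already been averaged out.

Finally, define
\[
X(t)=\int_0^t\Big(1-\frac{c(u)}{c(t)}\Big)\,du.
\]
This is the expected sum of the cost advantages of all cheaper miners. In Bitcoin with known costs, a miner participates exactly when the realized sum is below $1$ \cite[Theorem 1]{AW}. The main result of this section is that the same quantity constrains every up-front protocol.

\begin{theorem}\label{thm:upfront}
In every equilibrium of every up-front protocol, the following hold for all $k\le n$.
\begin{enumerate}[label=(\roman*)]
\item $\int_0^k X(t)x(t)\,dt\le\sigma\sqrt k$.
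\item If the protocol is monotone, then $\int_0^n X(t)x(t)\,dt\le1$.
\item If the protocol is capped, then $\int_0^k X(t)x(t)\,dt\le1+\sqrt{2k\ln(e/\rho)}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:upfront} holds for any cost function $c$. To obtain rates, call costs \emph{regular}, with parameters $\eps>0$ and $\kappa\ge1$, if $c(0)=1$, $c(n)\le2$, and
\[
\gamma(s-t)\le c(s)-c(t)\le\kappa\gamma(s-t)\quad\text{for all }t<s,\qquad\text{where }\gamma=\eps/n.
\]
Uniform costs on $[1,1+\eps]$ are the case $\kappa=1$.

\begin{corollary}\label{cor:upfront}
With regular costs, every equilibrium of every up-front protocol has $M\le(11\sigma/\gamma)^{2/3}$. If the protocol is monotone, then $M\le\sqrt{8/\gamma}$. If it is capped, then $M\le(33/\gamma)^{2/3}\ln^{1/3}(e/\rho)$.
\end{corollary}

The last bound shows that a budget far above the average payout helps very little. Before the proofs, we give an example showing that the first bound is tight.

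\begin{example}\label{ex:exp}
Let costs be regular, and let $0<m\le\min\{n,(\kappa\gamma)^{-2/3}\}$. Pay $be^{-S}$ per unit of mining power, where $S$ is the total power. For a suitable $b$, there is an equilibrium and equilibrium investments are unique. Exactly the ranks below $m$ invest, and
\[
M\ge\frac{m}{16\kappa},\qquad\sigma\le\kappa\gamma m^{3/2}.
\]
See Appendix~\ref{app:exp} for a proof.
\end{example}

\subsection{Proof of Theorem~\ref{thm:upfront} and Corollary~\ref{cor:upfront}}

Write $P$ for the population, with each miner $i$ marked by its rank $t_i$ and its action. We use two standard identities \cite[Chapters 3--5]{LP}. The \emph{Mecke equation} says that, for nonnegative or integrable $f$,
\[
\E\sum_{i\in P}f(i,P\setminus\{i\})=\int_0^n\E f(i_t,P)\,dt,
\]
where $i_t$ is an added miner of rank $t$ with an independent action. The \emph{Laplace formula} says that $\E\exp(-\sum_i g(t_i))=\exp(\int(e^{-g}-1))$ for $g\ge0$.

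Let $N_k$ be the number of miners in $P$ of rank at most $k$, and let $R_k$ and $\Pi_k$ be their total reward and total profit. Let
\[
D(t)=\sum_{i\in P:\,t_i<t}(c(t)-c(t_i)).
\]
The key lemma adds up, over all pairs of ranks, the constraint that the cheaper miner does not want to act as both.

\begin{lemma}\label{lem:main}
In any equilibrium of an up-front or adaptive protocol, for all $k\le n$,
\[
\int_0^k\Big(tU(t)+\E[D(t)Q(t)]\Big)dt\le\Phi(k),
\quad\text{where}\quad
\Phi(k)=-\int_0^k\Cov(\pi(t),N_k)\,dt.
\]
Moreover, $\Phi(k)=\E[(k+1-N_k)\Pi_k]$ and $\Phi(k)\le\sigma\rho\sqrt k$.
\end{lemma}

\begin{proof}
All expectations below are finite. Rewards are bounded, and $Q(t)$ is either bounded or independent of $P$ with mean at most $r(t)/c(t)$.

Let $\pi(t|s)$ and $Q(t|s)$ be the profit and work of an added miner of rank $t$ when a miner of rank $s$ is added too. For $t<s$, a miner of rank $t$ can submit its own action together with an independent draw of the action of rank $s$. The protocol then behaves exactly as if both miners were present. This deviation is not profitable, so
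\[
U(t)\ge\E\pi(t|s)+\E\pi(s|t)+(c(s)-c(t))\,\E Q(s|t).
\]
The Mecke equation, applied with one added miner held fixed, gives
\[
\int_0^k\E\pi(t|s)\,ds=\E[N_k\pi(t)],\qquad
\int_0^s(c(s)-c(t))\,\E Q(s|t)\,dt=\E[D(s)Q(s)].
\]
Integrating the inequality over $0<t<s<k$ therefore yields
\[
\int_0^k(k-t)U(t)\,dt\ge\int_0^k\E[N_k\pi(t)]\,dt+\int_0^k\E[D(t)Q(t)]\,dt.
\]
Substituting $\E[N_k\pi(t)]=kU(t)+\Cov(\pi(t),N_k)$ proves the first claim.

Next, $\Phi(k)=\int_0^k\E[(k-N_k)\pi(t)]\,dt$. By the Mecke equation this equals $\E[(k-(N_k-1))\Pi_k]$. Finally, $N_k$ has variance $k$ and is independent of the added miner's action. Conditioning on that action and applying Cauchy--Schwarz gives $-\Cov(\pi(t),N_k)\le v(t)\sqrt k$.
\end{proof}

The next lemma limits how strongly a bounded quantity can respond to a shortage of miners.

\begin{lemma}\label{lem:tilt}
Let $Y\in[0,1]$ be a function of $P$ with mean $y>0$. Let $g\ge0$ be bounded, and put $J=\int_0^n g-\sum_i g(t_i)$. Then
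\[
\E[YJ]\le y\sqrt{2\ln(e/y)\textstyle\int_0^n g^2}.
\]
\end{lemma}

\begin{proof}
We may assume that $I=\int g^2>0$. For $\lambda>0$, Jensen's inequality with weights $Y/y$ and the Laplace formula give
\[
\exp\Big(\frac{\lambda\E[YJ]}{y}\Big)\le\frac{\E e^{\lambda J}}{y}
=\frac1y\exp\int(e^{-\lambda g}-1+\lambda g)\le\frac{e^{\lambda^2I/2}}{y}.
\]
Take logarithms and set $\lambda=\sqrt{2\ln(e/y)/I}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upfront}]
In an up-front protocol $Q(t)$ is independent of $P$, so $\E[D(t)Q(t)]=X(t)c(t)q(t)$. Also $tU(t)\ge X(t)U(t)$. Since $r=U+cq$, Lemma~\ref{lem:main} gives
\[
\rho\int_0^kX(t)x(t)\,dt\le\Phi(k),
\]
and (i) follows. Independence also gives $\Cov(\pi(t),N_k)=\Cov(R(t),N_k)$. Hence, by the Mecke equation,
\begin{equation}\label{eq:phi}
\Phi(k)=\E R_k+\E[(k-N_k)R_k].
\end{equation}

For (ii), the Mecke equation writes $\E[N_nR_n]$ as the integral over $t$ of the expected total reward when a miner of rank $t$ is added. By monotonicity this is at least $n\rho$. So \eqref{eq:phi} gives $\Phi(n)\le\rho$.

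For (iii), let $y=\E R_k\le\rho\le1$. If $y=0$, then $\Phi(k)=0$. Otherwise apply Lemma~\ref{lem:tilt} with $Y=R_k$ and $g$ the indicator of $[0,k]$. This gives $\Phi(k)\le y+y\sqrt{2k\ln(e/y)}$, and the right side is increasing in $y\in(0,1]$.
\end{proof}

For the corollary we need two more facts. The first shows that mining power is at least as concentrated as rewards.

\begin{lemma}\label{lem:ic}
In any equilibrium of an up-front or adaptive protocol, for $t<s$,
\begin{equation}\label{eq:ic}
(c(s)-c(t))q(s)\le U(t)-U(s)\le(c(s)-c(t))q(t).
\end{equation}
In particular, $q$ and $U$ are nonincreasing. Moreover, $\int_m^n q/\omega\le\int_m^n x$ for all $m\le n$.
\end{lemma}

\begin{proof}
The two inequalities in \eqref{eq:ic} say that neither rank gains by using the other's action. Since $q(t)\ge q(s)$ and $U(s)\ge0$,
\[
q(t)\big(r(s)-c(s)q(s)\big)\ge q(s)U(s)\ge q(s)\big(r(t)-c(s)q(t)\big).
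\]
Thus $q(t)r(s)\ge q(s)r(t)$. Integrate over $t<m<s$ and add $\int_m^nq\int_m^nr$ to both sides. This gives $\omega\int_m^nr\ge\rho\int_m^nq$.
\end{proof}

\begin{lemma}\label{lem:tail}
If $f\ge0$ and $\int_m^kt^2f(t)\,dt\le B\sqrt k$ for all $k\in[m,n]$, then $\int_m^nf\le\frac43Bm^{-3/2}$.
\end{lemma}

\begin{proof}
Write $t^{-2}=\int_t^\infty2k^{-3}\,dk$ and exchange the order of integration:
\[
\int_m^nf=\int_m^\infty2k^{-3}\int_m^{\min(k,n)}t^2f(t)\,dt\,dk\le\int_m^\infty2Bk^{-5/2}\,dk=\tfrac43Bm^{-3/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upfront}]
Let $m$ be the claimed bound. We may assume that $m<n$. By Lemma~\ref{lem:ic}, it suffices to show that $\int_m^nx\le1/2$. Regularity gives $X(t)\ge\gamma t^2/4$.

Part (i) of Theorem~\ref{thm:upfront} and Lemma~\ref{lem:tail} give $\int_m^nx\le16\sigma/(3\gamma m^{3/2})$, which proves the first bound. Part (ii) gives $\int_m^nx\le4/(\gamma m^2)$, which proves the second. For the third we have $m\ge1$, and for $k\ge1$ the right side of (iii) is at most $3\sqrt{k\ln(e/\rho)}$. So the first argument applies with $3\sqrt{\ln(e/\rho)}$ in place of $\sigma$.
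\end{proof}

\section{Declining Prizes}\label{sec:decline}

The protocol of Example~\ref{ex:exp} can pay far more than its average when few miners appear. In this section we attain the bounds with a capped protocol. For $\delta\ge1$, the \emph{$\delta$-rule} is the up-front protocol that pays
\[
p(S)=4\min\{1,(4S)^{-\delta}\}
\]
per unit of mining power, where $S$ is the total power. Only a miner's total investment matters, so false identities are useless. The prize is $Sp(S)=\min\{4S,(4S)^{1-\delta}\}\le1$.

The $1$-rule is Bitcoin with a minimum difficulty: it is monotone, and it shares a prize of $1$ proportionally whenever $S\ge1/4$. For $\delta>1$ the prize declines beyond that point, as in \cite{KR}.

\begin{theorem}\label{thm:decline}
There is an absolute constant $C$ with the following property. Suppose that $1\le c(0)\le2$, $C\le m\le n$, $1\le\delta\le\sqrt m$, and
\[
c(m)-c(0)\le\delta/m.
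\]
Then the $\delta$-rule has an equilibrium, and every equilibrium satisfies
\[
\omega\ge1/5,\qquad M\ge m/C,\qquad\sigma\le C\delta/\sqrt m.
\]
\end{theorem}

Thus Bitcoin sustains order $m$ miners if their costs differ by at most $1/m$, and a declining prize does so if they differ by at most $1/\sqrt m$. No regularity is needed. When costs are regular, each of these rules is optimal for its volatility, up to a constant factor.

\begin{corollary}\label{cor:decline}
Let costs be regular with $\eps\ge n^{-1/2}$ and $n\ge C^2\kappa$, and let $1\le\delta\le(\kappa\gamma)^{-1/3}$. Then every equilibrium of the $\delta$-rule has
\[
M=\Theta\big(\sqrt{\delta/\gamma}\big)=\Theta\big((\sigma/\gamma)^{2/3}\big),
\]
with constants depending only on $\kappa$. The extreme values of $\delta$ give $M=\Theta(\gamma^{-1/2})$ and $M=\Theta(\gamma^{-2/3})$.
\end{corollary}

\begin{proof}
The hypotheses of Theorem~\ref{thm:decline} hold with $m=\sqrt{\delta/(\kappa\gamma)}$. Together with Corollary~\ref{cor:upfront}, it gives $m/C\le M\le(11\sigma/\gamma)^{2/3}\le(11C\kappa)^{2/3}m$.
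\end{proof}

\begin{remark}
Since $M$ is defined through expectations, one might worry that it is large only because a randomly chosen miner dominates. This does not happen here or in Example~\ref{ex:exp}. By the argument for \eqref{eq:ic}, every optimal investment of a cheaper miner is at least every optimal investment of a costlier one. So the lowest ranks are the largest miners in almost every realization.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:decline}}

Let $S$ be the total investment of the population. A miner of rank $t$ who invests $y$ expects profit $y(\E p(S+y)-c(t))$. The function $p$ is nonincreasing and $16\delta$-Lipschitz. We take $C=10^8$, and make no attempt to optimize it.

\begin{lemma}\label{lem:exist}
If $c(0)\ge1$, then the $\delta$-rule has an equilibrium.
\end{lemma}

\begin{proof}
We use the following theorem of Mas-Colell \cite{MC}. Let $K$ be a compact metric space of actions, and let $\mu$ be a Borel distribution over continuous payoff functions $u(y,\nu)$, where $y\in K$ and $\nu$ is a distribution on $K$ (with the weak topology). Then there is a joint distribution of $(u,y)$ with first marginal $\mu$ under which $y$ almost surely maximizes $u(\cdot,\nu)$, where $\nu$ is the second marginal.

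Investing more than $1$ always loses money, so take $K=[0,1]$. Let $t$ be uniform on $[0,n]$, and let
\[
u_t(y,\nu)=y\sum_{j\ge0}\frac{e^{-n}n^j}{j!}\int p(y+y_1+\dots+y_j)\,d\nu^j-c(t)y.
\]
The series converges uniformly, so $u_t$ is continuous. Since $u_t$ determines $t$, the theorem gives mixed actions that are optimal for almost every rank. Assign to each remaining rank its largest best response.
\end{proof}

Now fix any equilibrium. We do not solve for it. We show that total investment is tightly concentrated, and then that this is possible only if it comes from many miners. Let $A=\E p(S)$.

\begin{lemma}\label{lem:margin}
We have $0<A-c(0)\le65\delta/m$. In particular, $1<A\le3$.
\end{lemma}

\begin{proof}
If $A\le c(0)$, then no rank $t>0$ invests. Then $S=0$ and $A=4$, a contradiction. Next, if $c(t)<A$, then
\[
(A-c(t))q(t)\ge U(t)\ge\max_{y\ge0}\,y(A-c(t)-16\delta y)=\frac{(A-c(t))^2}{64\delta}.
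\]
So $q(t)\ge(A-c(m))/(64\delta)$ for all $t\le m$. Since $\omega\le\rho\le1$, we get $A-c(m)\le64\delta/m$. Now use $c(m)-c(0)\le\delta/m$, and note that $65\delta/m\le65/\sqrt m\le1$.
\end{proof}

Let $s^*=\frac14(4/A)^{1/\delta}\in(1/4,1)$, so that $p(s^*)=A$. Put $z=\delta|S-s^*|$ and $\eta=\delta/\sqrt m\le1$.

\begin{lemma}\label{lem:conc}
We have $\E\min\{z,z^2\}\le130\eta^2$ and $\E|S-s^*|\le142/\sqrt m$.
\end{lemma}

\begin{proof}
Note that $p(S)=\min\{4,A(S/s^*)^{-\delta}\}$. By Bernoulli's inequality and $s^*<1$, we have $p(S)\le A/(1+z)$ when $S\ge s^*$, and $p(S)\ge\min\{4,A(1+z)\}$ when $S<s^*$. Since $1<A\le3$, in both cases
\[
(A-p(S))(S-s^*)\ge\tfrac12\min\{1,z\}\,|S-s^*|=\frac{\min\{z,z^2\}}{2\delta}.
\]
We have $\E S=\omega$ and $\E[Sp(S)]=\rho\ge c(0)\omega$. So the left side has mean
\[
A\omega-\rho\le(A-c(0))\omega\le65\delta/m.
\]
This proves the first claim. Splitting according to whether $z>1$ gives $\E z\le130\eta^2+\sqrt{130}\,\eta\le142\eta$, which is the second.
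\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decline}]
Existence is Lemma~\ref{lem:exist}. By Lemma~\ref{lem:conc}, $\omega\ge1/4-142/\sqrt m\ge1/5$.

For $1\le k\le n$, let $\omega_k=\int_0^kq$. Given $N_k$, the miners of rank at most $k$ have independent uniform ranks, so $\E[S-\omega\mid N_k]=(\omega_k/k)(N_k-k)$. The variable $N_k-k$ has second moment $k$ and fourth moment $3k^2+k\le4k^2$. H\"older's inequality therefore gives $\E|N_k-k|\ge\sqrt k/2$. By Jensen's inequality,
\[
\frac{\omega_k}{2\sqrt k}\le\E|S-\omega|\le2\,\E|S-s^*|\le\frac{284}{\sqrt m}.
\]
At $k=m/C$ this gives $\omega_k<1/10\le\omega/2$. Hence $M\ge m/C$.

Finally, $|p(S+y)-p(s^*+y)|\le16\min\{1,z\}$, and $\min\{1,z\}^2\le\min\{z,z^2\}$. So the profit from investing $y$ has standard deviation at most $16\sqrt{130}\,\eta y\le183\eta y$. Thus $\sigma\le183\eta\,\omega/\rho\le183\eta$.
\end{proof}

\section{Adaptive Protocols}\label{sec:adaptive}

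The risk in the previous sections arises because miners invest before they know the competition. One might hope to remove it by letting them communicate first. We show that this does not improve the trade-off.

\begin{theorem}\label{thm:adaptive}
Let costs be regular. In every equilibrium of every adaptive protocol, for $1\le m\le n$,
\[
\int_m^nq(t)\,dt\le e^{-m/14}+\frac{8B}{\gamma m^{3/2}}
\]
with $B=\sigma\rho$. If the protocol is capped, this also holds with $B=3$. In particular, a capped adaptive protocol with $\omega\ge1/5$ has $M=O\big(1+(\min\{\sigma,1\}/\gamma)^{2/3}\big)$.
\end{theorem}

Volatility counts windfalls as well as losses, so Theorem~\ref{thm:adaptive} leaves open whether windfalls alone could sustain decentralization. Say that an equilibrium has \emph{no losses} if, almost surely, every miner's profit is nonnegative.

\begin{theorem}\label{thm:noloss}
Let costs be regular. Consider an equilibrium with no losses of a capped adaptive protocol, and suppose that $\eps\omega\ge8e^{-n/30}$. Then
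\[
M\le800\,\kappa^2\ln(2e/\omega).
\]
\end{theorem}

This bound depends on neither the number of miners nor the size of the cost differences, provided these are not exponentially small. Its order is attained by a second-price auction for half a unit of work, with a reserve price of $2$ per unit. There, truthful bidding gives $q(t)=e^{-t}/2$, so $M\to\ln2$.

One consequence concerns the common assumption that miners come to know each other's costs. The equilibrium of \cite{AW} has no losses, so no protocol of our kind can lead privately informed miners to it.

\begin{corollary}\label{cor:aw}
Fix $\eps$ and $\kappa$, let costs be regular, and let $n$ be large. No equilibrium of a capped adaptive protocol gives the miners, whenever at least two are present, the work and rewards of Bitcoin's complete-information equilibrium.
\end{corollary}

\begin{proof}
By \cite[Theorem 1]{AW}, a miner with cost $c_i$ then earns $x_i=\max\{1-c_i/c^*,0\}$ and does work $x_i/c^*$, where $c^*$ solves $\sum_ix_i=1$. There are no losses. Costs lie in $[1,2]$, so $1<c^*\le4$, and hence $\omega\ge1/5$ for large $n$.

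For each $\theta>0$, the number of miners with cost below $1+\theta$ tends to infinity in probability. Hence $c^*\to1$ in probability. Each miner does work at most $c^*-1$, so $\int_0^kq\to0$ for each fixed $k$. Thus $M\to\infty$, contradicting Theorem~\ref{thm:noloss}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}

The new difficulty is that $Q(t)$ may be large just when $D(t)$ is small. We show that $D(t)$ is rarely small.

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Lemma~\ref{lem:main} gives $\Phi(k)\le\sigma\rho\sqrt k$. If the protocol is capped, then $\Pi_k\in[-2,1]$, so for $k\ge1$,
\[
\Phi(k)=\E\Pi_k-\Cov(N_k,\Pi_k)\le1+\tfrac32\sqrt k\le3\sqrt k.
\]
In either case, $\int_0^k\E[D(t)Q(t)]\,dt\le B\sqrt k$ for $k\ge m$.

Let $G$ be the event that $N_u\ge u/2$ for all $u\in[m/2,n]$. The process $2^{-N_u}e^{u/2}$ is a nonnegative martingale with mean $1$. If $G$ fails, the process exceeds $e^{m(1-\ln2)/4}\ge e^{m/14}$ at some point. By Doob's maximal inequality, this has probability at most $e^{-m/14}$.

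For $t>m$, let $G_t$ be the event that $G$ holds once a miner of rank $t$ is added, and let $f(t)=\E[Q(t)\mathbf 1_{G_t}]$. The added miner does not affect the counts below $t$. So on $G_t$,
\[
D(t)\ge\gamma\int_0^tN_u\,du\ge\gamma\int_{t/2}^t\frac u2\,du=\frac{3\gamma t^2}{16}.
\]
Hence $\int_m^kt^2f(t)\,dt\le16B\sqrt k/(3\gamma)$, and Lemma~\ref{lem:tail} gives $\int_m^nf\le8B/(\gamma m^{3/2})$. By the Mecke equation, $\int_m^nf$ is the expected work done on the event $G$ by ranks above $m$. Off $G$, that work is at most $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noloss}}

We first show that the cheapest miner earns very little. We then show that it could earn more if $M$ were large.

\begin{lemma}\label{lem:rent}
Under the hypotheses of Theorem~\ref{thm:noloss}, $U(0)\le2\kappa\gamma\omega$.
\end{lemma}

\begin{proof}
Sum the upper bound in \eqref{eq:ic} over finer and finer partitions of $[0,n]$. Since $q$ is monotone, this gives $U(0)-U(n)\le\kappa\gamma\omega$. It remains to bound $U(n)$.

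With no losses we have $0\le\Pi_n\le1$, and $\Pi_n=0$ when $N_n=0$. Let $\beta=\Pr(N_n<3n/4+1)$. Lemma~\ref{lem:main} gives
\[
\int_0^ntU(t)\,dt\le\E[(n+1-N_n)\Pi_n]\le\frac n4\,\E\Pi_n+n\beta.
\]
Now $\E\Pi_n=\int_0^nU$ and $0\le U(t)-U(n)\le\kappa\gamma\omega$. Therefore
\[
n\beta\ge\int_0^n\Big(t-\frac n4\Big)U(t)\,dt\ge\frac{n^2}4U(n)-\frac{n^2}{32}\kappa\gamma\omega.
\]
Markov's inequality for $(3/4)^{N_n}$ gives
\[
\beta\le(4/3)^{3n/4+1}e^{-n/4}\le\tfrac43e^{-n/30}\le\eps\omega/6.
\]
Hence $U(n)\le\kappa\gamma\omega/8+2\gamma\omega/3\le\kappa\gamma\omega$.
\end{proof}

In the deviation, the cheapest miner impersonates rank $s$ at a rate of order $1/s$. Its cost advantage over rank $s$ grows linearly in $s$, so it gains the same amount per unit of work wherever the protocol places that work. Since $1/s$ is square integrable at infinity, the protocol cannot reliably detect the deviation, however large $n$ is.

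\begin{proof}[Proof of Theorem~\ref{thm:noloss}]
We may assume that $M\ge1$. Let $W\in[0,1]$ be the total work of ranks above $M$, so that $\E W=\omega/2$. Put $L=\ln(2e/\omega)\ge1$ and $a=\sqrt{M/(4L)}\le M/2$. Define
\[
h(s)=\frac a{s-a}\quad\text{for }M<s\le n,\qquad h(s)=0\quad\text{otherwise}.
\]
Then
\[
I:=\int_0^nh^2\le\frac{a^2}{M-a}\le\frac1{2L}.
\]

Let a miner of rank $0$ draw a Poisson population of fictitious miners with intensity $h$, and submit their equilibrium actions in place of its own. The real and fictitious miners together form a Poisson population with intensity $1+h$. With respect to the law of $P$, its law has density
\[
\Lambda=e^{-\int h}\prod_i(1+h(t_i)).
\]
In particular, it remains almost surely true that each member's reward covers its work at the cost of its rank. So a fictitious member of rank $s$ that does work $Q$ earns the deviator at least $(c(s)-c(0))Q\ge\gamma sQ$.

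Given the combined population and its actions, a member of rank $s>M$ is fictitious with probability $h(s)/(1+h(s))=a/s$. The deviation is not profitable, so
\begin{equation}\label{eq:dev}
U(0)\ge\gamma a\,\E[\Lambda W].
\end{equation}

Let $g=\ln(1+h)$, and define $J$ as in Lemma~\ref{lem:tilt}. Since $h-h^2/2\le g\le h$, we have $\ln\Lambda\ge-J-I/2$ and $\int g^2\le I$. Lemma~\ref{lem:tilt} with $Y=W$ gives
\[
\frac{\E[W\ln\Lambda]}{\E W}\ge-\sqrt{2LI}-\frac I2\ge-\frac54.
\]
By Jensen's inequality with weights $W/\E W$, it follows that $\E[\Lambda W]\ge e^{-5/4}\omega/2$. Combining this with \eqref{eq:dev} and Lemma~\ref{lem:rent},
\[
2\kappa\gamma\omega\ge\frac{\gamma\omega}{4e^{5/4}}\sqrt{\frac ML}\ge\frac{\gamma\omega}{14}\sqrt{\frac ML}.
\]
Hence $M\le784\kappa^2L$.
\end{proof}

\section{Conclusions and Discussion}

In our model, the concentration identified by Arnosti and Weinberg cannot be blamed on the proportional rule. With regular costs and up-front investment, no other way of dividing a fixed prize improves on it by more than a constant factor. A designer who wants more miners must let the prize fall as they arrive, and must accept more volatile profits. Within a unit budget, this raises the number of miners from order $n^{1/2}$ to order $n^{2/3}$, and no further.

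The results also bear on designs that protect participants. It is natural to want a market for provers or validators in which nobody can lose money. Theorem~\ref{thm:noloss} shows that, with private costs and free identities, this guarantee concentrates the work. The possibility of a loss is what deters a low-cost miner from entering many times.

Our bounds rely on uncertainty about the population. If the number of miners were known exactly, a protocol could cancel all work and rewards whenever too many identities appeared, and an equal division would be an equilibrium. We have treated the Poisson case only. Finding the trade-off for other population distributions is a natural next step.

We have also assumed constant unit costs and risk neutrality. Capacity limits would make impersonation more expensive, and risk-averse miners would demand compensation for the volatility that a declining prize creates. Finally, our bounds match only up to constant factors, and the constants in Theorems~\ref{thm:decline} and~\ref{thm:noloss} are large. Sharp constants would show how much a real system could gain by changing its reward rule.

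\appendix
\section{Proof of Example~\ref{ex:exp}}\label{app:exp}

Let $A=b\,\E e^{-S}$. A miner of rank $t$ who invests $y$ expects profit $y(Ae^{-y}-c(t))$. The function $(1-y)e^{-y}$ decreases from $1$ to $0$ on $[0,1]$ and is negative afterwards. So the best response $q_A(t)$ is unique. It is $0$ if $c(t)\ge A$, and otherwise it solves
\[
(1-y)e^{-y}=c(t)/A.
\]
By the Laplace formula, these investments form an equilibrium exactly when
\[
b=A\exp\int_0^n\big(1-e^{-q_A(t)}\big)\,dt.
\]
The right side is strictly increasing in $A$, so there is at most one solution. Choose $b$ so that $A=c(m)$ is the solution.

For $y\in[0,1]$ we have $y\le1-(1-y)e^{-y}\le2y$. So for $t<m$, the investment $q(t)$ lies between $\frac12(1-c(t)/c(m))$ and $1-c(t)/c(m)$. By regularity,
\[
\gamma(m-t)/4\le q(t)\le\kappa\gamma(m-t).
\]
Thus $\omega\ge\gamma m^2/8$ and $\int_0^kq\le\kappa\gamma mk$, which gives $M\ge m/(16\kappa)$.

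Each miner's cost is deterministic, and its reward is a constant times $e^{-S}$. Using the Laplace formula again,
\[
\sigma^2=\frac{\E e^{-2S}}{(\E e^{-S})^2}-1
=\exp\Big(\int_0^m\big(1-e^{-q(t)}\big)^2dt\Big)-1
\le e^{\kappa^2\gamma^2m^3/3}-1\le\kappa^2\gamma^2m^3.
\]
The last step uses $\kappa^2\gamma^2m^3\le1$. \qed

\end{document}
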